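\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of the Tracking Bound for Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple Exponential Smoothing estimates the trend of a time series by a geometrically weighted average of its past. Bernardi, Lanconelli and Lauria bounded its asymptotic mean square error for every trend with bounded increments and every weakly stationary noise. We prove their theorem, with the same constants and no additional hypothesis, in four displayed formulas. Noise and trend increments are treated as a single input to a filter with positive weights, so that one inequality on the second moments of this input gives the whole bound. The same lines allow any square integrable initial value and show that linear trends attain the bound.
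\end{abstract}

\section{Introduction}\label{intro}

Simple Exponential Smoothing (SES) goes back to the work of Brown on demand forecasting, see \citet{brown}. Given observations $X_1,X_2,\dots$ and a \emph{smoothing parameter} $0<\alpha<1$, it computes
\begin{align}\label{ses}
\hat m_{t+1}=(1-\alpha)\hat m_t+\alpha X_t,\quad t\in\mathbb{N}=\{1,2,\dots\},
\end{align}
usually from $\hat m_1=X_1$, and offers $\hat m_{t+1}$ as an estimate of the mean of $X_t$.

Its two sources of error are classical. The steady lag behind a linear trend is described in \citet{brown}. The behavior on correlated stationary data was studied by \citet{cox}, and the variance under a general autocovariance is a standard formula in the theory of control charts, see \citet{schmid}, \citet{zhang} and \citet{vermaat}.

\citet{bll} interpreted \eqref{ses} as a stochastic gradient ascent and proved a mean square bound that accounts for both sources, for any trend with bounded increments. In \citet{bllp} their argument is adapted to Ornstein--Uhlenbeck noise and a finite horizon. There the increments of the trend are replaced by their upper bound inside the recursion for the mean square error, and linear trends are seen to give equality. More recently, \citet{khodadadian} bounded a cumulative tracking error for affine recursions by separating target movement from noise; for a constant target and geometric covariances, that paper also writes the mean square error as a double geometric sum of the kind used below.

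The purpose of this note is a short, self-contained proof of the theorem of \citet{bll}. Neither the bound nor the elementary tools are new. Our contribution is an arrangement of the argument in which the mean of the error is never computed and no recursion for a moment has to be solved.

Section \ref{filter} explains the idea and compares it with earlier arguments. The theorem is stated in Section \ref{statement} and illustrated in Section \ref{examples}. Section \ref{proof} contains the entire proof and relies only on the assumptions of Section \ref{statement}.

\section{Exponential Smoothing as a Filter with Positive Weights}\label{filter}

Write $X_t=m_t^\star+\epsilon_t$, with trend $m_t^\star$ and centered noise $\epsilon_t$, and let $\beta:=1-\alpha$. At each step of \eqref{ses} the previous estimation error is multiplied by $\beta$ and receives the input
\begin{align*}
u_t=\alpha\epsilon_t-\beta(m_t^\star-m_{t-1}^\star).
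\end{align*}
Up to a vanishing initial term, the error is therefore $u_t+\beta u_{t-1}+\dots+\beta^{t-2}u_2$. The second moment of this sum is a combination of the numbers $\mathbb{E}[u_ru_s]$ with positive coefficients. It is then enough to bound these numbers from above one at a time, whatever their signs, and the assumptions do so immediately.

\begin{remark}
The one-step identity for the error is already in \citet[Section 5]{bll}, where it serves to compute the mean error. That proof squares first and iterates afterwards. It must then expand a cross term between the iterate and the noise, solve a recursion for the mean, insert the solution in a recursion for the second moment, solve the latter by completing squares and telescoping, and estimate the remainder of a finite double sum. Iterating first and squaring afterwards removes these steps.

One could also split the error into bias and variance, solve and bound a recursion for the former, and derive the control chart formula for the latter. Working with $u_t$ makes this split unnecessary as well: there is one recursion and one double sum. The limiting variance formula is obtained in the last line of the proof, so it need not be quoted.
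\end{remark}

\section{Assumptions and statement of the main result}\label{statement}

The two hypotheses are those of \citet{bll}.

\begin{assumption}[Trend-stationarity]\label{A1}
For $t\in\mathbb{N}$ we have $X_t=m_t^\star+\epsilon_t$, where the $m_t^\star$ are real numbers and the $\epsilon_t$ are square integrable random variables such that
\begin{align*}
\mathbb{E}[\epsilon_t]=0\quad\mbox{and}\quad\mathbb{E}[\epsilon_s\epsilon_t]=\gamma(s-t),\quad s,t\in\mathbb{N},
\end{align*}
for a function $\gamma:\mathbb{Z}\to\mathbb{R}$, which is then even and positive definite.
\end{assumption}

\begin{assumption}[Lipschitz trend]\label{A2}
For some $K>0$ and every $t\in\mathbb{N}$ we have $|m_{t+1}^\star-m_t^\star|\le K$.
\end{assumption}

With $\hat m_1=X_1$, the following is Theorem 3.3 of \citet{bll}.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, let $\{\hat m_t\}_{t\in\mathbb{N}}$ follow \eqref{ses} with $0<\alpha<1$ and any square integrable initial value $\hat m_1$. Then
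\begin{align}\label{bound}
\limsup_{t\to\infty}\mathbb{E}[(\hat m_{t+1}-m_t^\star)^2]\le\frac{\alpha}{2-\alpha}\gamma(0)+\frac{2\alpha}{2-\alpha}\sum_{k\ge1}\gamma(k)(1-\alpha)^k+\frac{(1-\alpha)^2}{\alpha^2}K^2.
\end{align}
\end{theorem}

\begin{remark}\label{sharp}
If the trend is linear with slope $K$ or $-K$, then \eqref{input} and \eqref{square} below are equalities. The mean square error then converges to the right-hand side of \eqref{bound}, which is thus the best possible bound for every $\alpha$, $\gamma$ and $K$. For Ornstein--Uhlenbeck noise the corresponding observation is due to \citet{bllp}.
\end{remark}

\begin{remark}
With $\hat m_1=X_1$, the trend enters the estimates only through \eqref{input}. By the Cauchy--Schwarz inequality, the upper bound there also holds for a random trend whose increments are uncorrelated with the noise and have second moments at most $K^2$. Hence \eqref{bound} holds for such trends too.
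\end{remark}

\section{Examples}\label{examples}

Remark \ref{sharp} gives the exact limiting mean square error for the linear trends simulated in \citet[Section 4]{bll}, where $\alpha=0.1$ and the smoother starts from a constant. Below, the $\eta_t$ are independent standard Gaussian variables.

\subsection{Moving average noise}

For $\epsilon_t=(\eta_t+a\eta_{t-1})/\sqrt{1+a^2}$ we have $\gamma(0)=1$, $\gamma(1)=a/(1+a^2)$ and $\gamma(k)=0$ for $k\ge2$. The limit is
\begin{align*}
\frac{\alpha}{2-\alpha}\left(1+\frac{2a\beta}{1+a^2}\right)+\frac{\beta^2}{\alpha^2}K^2.
\end{align*}
With slope $K=0.1$, this is about $0.90$ for $a=2$ and $0.83$ for $a=-0.4$. The lag behind the trend contributes $0.81$ in both cases.

\subsection{Autoregressive noise}

For the stationary solution of $\epsilon_{t+1}=\theta\epsilon_t+\eta_t$, with $|\theta|<1$, we have $\gamma(k)=\theta^{|k|}/(1-\theta^2)$. The limit is
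\begin{align*}
\frac{\alpha}{(2-\alpha)(1-\theta^2)}\cdot\frac{1+\beta\theta}{1-\beta\theta}+\frac{\beta^2}{\alpha^2}K^2,
\end{align*}
which is about $0.087$ for $\theta=0.2$ and slope $K=0.01$.

\section{Proof of the main result}\label{proof}

Put $\beta:=1-\alpha$ and $e_t:=\hat m_{t+1}-m_t^\star$. For $t\ge2$, with $K_t:=m_t^\star-m_{t-1}^\star$, equation \eqref{ses} reads
\begin{align}\label{error}
e_t=\beta(\hat m_t-m_t^\star)+\alpha\epsilon_t=\beta e_{t-1}+u_t,\qquad u_t:=\alpha\epsilon_t-\beta K_t.
\end{align}
The noise is centered and the $K_t$ are numbers in $[-K,K]$, so for $s,t\ge2$
\begin{align}\label{input}
\mathbb{E}[u_su_t]=\alpha^2\gamma(s-t)+\beta^2K_sK_t\le\alpha^2\gamma(s-t)+\beta^2K^2.
\end{align}
Iterating \eqref{error} gives $e_t-\beta^{t-1}e_1=\sum_{i=0}^{t-2}\beta^iu_{t-i}$. Square this identity and, the weights being positive, apply \eqref{input} to each term:
\begin{align}\label{square}
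\mathbb{E}[(e_t-\beta^{t-1}e_1)^2]\le\sum_{i,j=0}^{t-2}\beta^{i+j}\big(\alpha^2\gamma(i-j)+\beta^2K^2\big)\xrightarrow[t\to\infty]{}\alpha^2\Gamma+\frac{\beta^2}{\alpha^2}K^2.
\end{align}
Here $\Gamma:=\sum_{i,j\ge0}\beta^{i+j}\gamma(i-j)$ converges absolutely, because $|\gamma(k)|\le\gamma(0)$ by the Cauchy--Schwarz inequality. Since $\beta^{t-1}e_1\to0$ in $L^2$, the triangle inequality shows that the limit in \eqref{square} also bounds $\limsup_{t\to\infty}\mathbb{E}[e_t^2]$.

Finally, the terms of $\Gamma$ with $i,j\ge1$ add up to $\beta^2\Gamma$, and the others have $i=0$ or $j=0$. Therefore
\begin{align}\label{series}
(1-\beta^2)\Gamma=\gamma(0)+2\sum_{k\ge1}\gamma(k)\beta^k.
\end{align}
As $1-\beta^2=\alpha(2-\alpha)$, the limit in \eqref{square} is the right-hand side of \eqref{bound}. \qed

\end{document}
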